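# AN ORDER BARRIER FOR RUNGE–KUTTA DISCRETIZATIONS OF TERMINALLY CONSTRAINED OPTIMAL CONTROL PROBLEMS WITH CONTROLS OF BOUNDED VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Runge–Kutta discretizations with positive weights on uniform grids for optimal control problems with terminal constraints, in which the control enters nonlinearly and the optimal control is bang-bang. The convergence order of the discrete minimizers turns out to depend on the dimension $r$ of the rational span of the weights. We construct one polynomial problem, whose optimal control has a single jump, on which no such method has an $L^p$-order above $r/((r+1)p)$. Thus no method of this kind attains the order $1/p$, whatever its classical order. For algebraic weights the barrier is sharp. It is reached, up to an arbitrarily small loss in the exponent, whenever a strict minimum principle, a controllability condition and quadratic growth hold.

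*2020 Mathematics Subject Classification.* Primary: 49M25, 65L06; Secondary: 49K30, 11J20.

*Key words and phrases.* Optimal control, Runge–Kutta discretization, order barrier, bounded variation, Diophantine approximation.

## 1. Introduction

The accuracy of a direct discretization method is limited by the regularity of the optimal control. A control of bounded variation can be approximated by step functions with order $1/p$ in the $L^p$-norm, and it is natural to ask whether the solutions of the discretized problems are equally accurate.

For smooth optimal controls and coercive problems, Hager [10] and Dontchev et al. [8] obtain higher order convergence for Runge–Kutta methods with positive weights. Bang-bang controls are treated by Veliov [19] and Alt et al. [1, 2] for linear dynamics, and by Alt et al. [3] and Osmolovskii and Veliov [14] for nonlinear control-affine problems. Under suitable growth conditions these papers obtain order one in $L^1$. Schemes of higher order for linear dynamics are constructed in [15, 17]. Colombo et al. [7] optimize the grid points as well, in which case bang-bang controls are represented exactly.

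The work closest to ours is that of Gerdts and Kunkel [9], who admit boundary conditions and nonlinear dependence on the control. They prove order $1/p$ for Euler's method if the optimal control has bounded variation and the discrete optimality system is uniformly stable. They ask for assumptions that can be checked at the continuous solution, and whether higher order methods give better approximations.

The purpose of this paper is to show that the order $1/p$ does not survive the passage to natural assumptions of this kind, and that higher order methods do not restore it. We discuss the following problem on $T=[0,1]$.

**Problem 1.** Let $J:\mathbb R^{n_x}\to\mathbb R$, $\psi:\mathbb R^{n_x}\to\mathbb R^d$ with $d\ge1$, and $f:\mathbb R\times\mathbb R^{n_x}\times\mathbb R^{n_u}\to\mathbb R^{n_x}$ be of class $C^\infty$. Let $f$ be globally Lipschitz in $x$, uniformly for bounded $(t,u)$, and let $U\subset\mathbb R^{n_u}$ be compact and convex. Minimize $J(x(1))$ subject to
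$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U\quad\text{a.e. in }T,\qquad x(0)=x_0,\quad \psi(x(1))=0 .$$

Consider an $s$-stage Runge–Kutta method with positive weights $b_1,\dots,b_s$ on uniform grids, and put
$$r:=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{b_1,\dots,b_s\}\le s .$$
Our results are as follows, for $1\le p<\infty$.

* There is a single instance of Problem 1, satisfying Assumption 2.1 below, on which every such method has $L^p$-order at most $\frac{r}{(r+1)p}$ (Theorem 5.1).
* For algebraic weights this order is attained, up to any $\varepsilon>0$, on every problem satisfying Assumption 2.1 (Theorem 4.5 (i)).
* The loss of order is typical within this class. Let the weights be algebraic and let there be $m$ switching times, not all in a certain finite set, with $rm>d$. Then the order is exactly $\frac{rm}{(rm+d)p}$. This holds always if $m=d$, and for almost every Jacobian of the terminal constraints with respect to the switching times if $m>d$ (Theorem 4.5 (ii)).

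For instance, the worst-case $L^1$-order on this class is $1/2$ for the Gauss method of order six and $2/3$ for the Radau IIA method of order five. The reason is that the weights of the latter contain $\sqrt6$.

The results concern discrete controls that are optimal in a fixed $L^1$-neighbourhood of the solution, and global minimizers in the example. They make no statement about other stationary points. They do not contradict [9], because the stability hypothesis used there cannot hold on uniform grids if the control jumps (Proposition 1).

Section 2 states the assumptions and Section 3 introduces the discretization. In Section 4 we reduce the error to a lattice problem and determine the orders. Section 5 contains the example and the barrier. Three estimates of a standard kind are proved in Appendix A.

## 2. The continuous problem

Throughout, $|\cdot|$ is the Euclidean norm. The generic positive constants $C$ and $\kappa$ do not depend on the grid or on the variable controls.

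Let $\mathcal U$ be the set of measurable $u:T\to U$, and let $x^u$ be the associated state. We write $\mathcal J(u):=J(x^u(1))$ and $\Psi(u):=\psi(x^u(1))$. Let $(x_*,u_*)$ be feasible, with
$$u_*(t)=v_j\ \text{ on }[\tau_j,\tau_{j+1}),\qquad 0=\tau_0<\tau_1<\dots<\tau_{m+1}=1,\qquad v_j\ne v_{j-1},$$
and $u_*(1)=v_m$. With the closed graph $\Gamma:=\bigcup_{j=0}^m[\tau_j,\tau_{j+1}]\times\{v_j\}$ we define
$$\delta(u):=\|u-u_*\|_1,\qquad \rho(u):=\int_0^1\operatorname{dist}\big((t,u(t)),\Gamma\big)\,dt .$$
The quantity $\rho$ plays the role of the order functionals in the theory of broken extremals of Milyutin and Osmolovskii [13].

Let $Y'=-Yf'_x(t,x_*,u_*)$, $Y(1)=I$. For a multiplier $\sigma\in\mathbb R^d$ put $\mathcal L:=\mathcal J+\sigma^\top\Psi$ and
$$g(t,v):=\psi'(x_*(1))Y(t)f(t,x_*(t),v),\qquad H(t,v):=(J+\sigma^\top\psi)'(x_*(1))Y(t)f(t,x_*(t),v).$$
Both functions are Lipschitz on $T\times U$, and $H$ is the Hamilton function along $x_*$ and its adjoint. Since $\|x^u-x_*\|_\infty\le C\delta(u)$, variation of constants gives
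$$\begin{aligned}\Psi(u)&=\int_0^1\big(g(t,u)-g(t,u_*)\big)\,dt+O(\delta(u)^2),\\ \mathcal L(u)-\mathcal L(u_*)&=\int_0^1\big(H(t,u)-H(t,u_*)\big)\,dt+O(\delta(u)^2).\end{aligned}\tag{1}$$
In particular, the Jacobian of $\Psi$ with respect to the switching times is the matrix $A\in\mathbb R^{d\times m}$ with columns $g(\tau_j,v_{j-1})-g(\tau_j,v_j)$.

**Assumption 2.1.** There are $\sigma\in\mathbb R^d$ and $\beta>0$ such that the following hold.

**(B1)** *Strict minimum principle:* $H(t,v)-H(t,u_*(t))\ge\beta\operatorname{dist}((t,v),\Gamma)$ on $T\times U$.

**(B2)** *Controllability:* $\operatorname{rank}A=d$, and Robinson's condition [16] holds, that is,
$$0\in\operatorname{int}\{\mathcal D(u-u_*):u\in\mathcal U\},\qquad \mathcal Dw:=\int_0^1g'_v(t,u_*(t))w(t)\,dt .$$

**(B3)** *Quadratic growth:* $\mathcal J(u)-\mathcal J(u_*)\ge\beta\,\delta(u)^2$ for all feasible $u$ with sufficiently small $\delta(u)$.

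For $U=[0,1]$, condition (B1) holds if $u_*(t)$ minimizes $H(t,\cdot)$, $H''_{vv}<0$, and $|H(t,1)-H(t,0)|\ge\kappa\min_{1\le j\le m}|t-\tau_j|$. Concave running costs, such as the penalty $u(1-u)$ for binary controls, lead to this situation. Control-affine problems are excluded by (B1).

## 3. The discretized problem

Let $h=1/N$ and $t_i=ih$. We fix a Runge–Kutta method $(\alpha_{lk},b_l,c_l)_{l,k=1}^s$ with $b_l>0$ and $\sum_l b_l=1$. As in [10], each stage has its own control $u_{il}\in U$:
$$X_{il}=x_i+h\sum_{k=1}^s\alpha_{lk}f(t_i+c_kh,X_{ik},u_{ik}),\qquad x_{i+1}=x_i+h\sum_{l=1}^sb_lf(t_i+c_lh,X_{il},u_{il}).$$
These equations are uniquely solvable for small $h$.

We divide each step $[t_i,t_{i+1})$ into consecutive cells of lengths $b_1h,\dots,b_sh$, and identify $(u_{il})$ with the function equal to $u_{il}$ on the $l$-th cell of the $i$-th step. These functions form a set $\mathcal U_h\subset\mathcal U$. Comparing $u_{il}$ with $u_*(t_i+c_lh)$ instead would affect only a bounded number of steps and none of the orders below. For $u\in\mathcal U_h$ let $\mathcal J_h(u):=J(x_N)$, $\Psi_h(u):=\psi(x_N)$, and $\mathcal L_h:=\mathcal J_h+\sigma^\top\Psi_h$.

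**Problem 2.** Minimize $\mathcal J_h(u)$ subject to $u\in\mathcal U_h$, $\Psi_h(u)=0$, and $\delta(u)\le\delta_0$.

Here $\delta_0>0$ is any sufficiently small number independent of $h$. It only selects the local minimizer $u_*$, and the last constraint will be inactive for small $h$. By $u_h$ we denote an arbitrary global solution of Problem 2.

**Remark 1.** For scalar $u$, mixed control-state constraints $\underline u(t,x)\le u\le\overline u(t,x)$ with smooth $\underline u<\overline u$ are reduced to $U=[0,1]$ by the substitution $u=\underline u+(\overline u-\underline u)v$. The substitution commutes with the discretization if the constraints are imposed at the stages.

We next explain why the convergence theorem of [9] is not available when the control jumps. In the notation of that paper, $F_h(z_h)=0$ is the optimality system of the Euler discretization, $z=(x,u,\lambda,\eta,\sigma)$, and $\Delta_h$ is the restriction to the grid. By the mean value theorem, the hypothesis of [9, Theorem 4.5] gives
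$$\|z^1-z^2\|_{Z_{h,p}}\le C\|F_h(z^1)-F_h(z^2)\|_{Y_{h,p}}\tag{2}$$
in a $Z_{h,p}$-ball around $\Delta_hz_*$ whose radius is independent of $h$.

**Proposition 1.** *Let $z_*$ solve the continuous optimality system of [9], with $w_*:=(u_*,\eta_*)$ of bounded variation. If (2) holds for some $p<\infty$ on all sufficiently fine uniform grids, then $w_*(\tau-)=w_*(\tau+)$ at every interior point $\tau$.*

*Proof.* The limits $w^\pm:=w_*(\tau\pm)$ both satisfy the algebraic equations of the optimality system at $(\tau,x_*(\tau),\lambda_*(\tau))$. Let $V^\pm$ be the corresponding right-hand sides of the differential equations for $(x,\lambda)$, and let $t_i$ be a grid point nearest to $\tau$.

We change $\Delta_hz_*$ on the two steps adjacent to $t_i$. In $z^1$ we use the values $w^-,w^+$, in this order. In $z^2$ we use $w^+,w^-$ and add $h(V^+-V^-)$ to $(x,\lambda)(t_i)$. Both points are within $O(h^{1/p})$ of $\Delta_hz_*$. Their residuals differ only on these two steps, and there by $O(h)$. Hence (2) gives $h^{1/p}|w^+-w^-|=O(h^{1+1/p})$. ∎

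## 4. Convergence analysis for bang-bang controls

Throughout this section Assumption 2.1 holds and $h$ is sufficiently small.

The mechanism behind the results is the following. Rounding the switching times to the grid violates the terminal constraint by $O(h)$. By (B1), removing this defect with intermediate control values has a cost proportional to the defect. Moving the switch of one stage by $K$ steps costs only $O(h^2K^2)$. It therefore pays to move the stages far apart if an integer combination of the weights then nearly cancels the defect. A related use of cheap variables to fill a residual occurs in Lueker's analysis [12] of random knapsack problems.

**Lemma 4.1.**

(i) *For $u\in\mathcal U$ we have $\delta(u)^2\le C\rho(u)$. If $\delta(u)\le\delta_0$, then*
$$\kappa\rho(u)-C|\Psi(u)|^2\le\mathcal L(u)-\mathcal L(u_*)\le C\rho(u).$$

(ii) *There are $e\in\mathbb R^d$ and $\ell\in\mathbb R$, independent of $h$, such that for $u\in\mathcal U_h$*
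$$|\Psi_h(u)-\Psi(u)-he|+|\mathcal L_h(u)-\mathcal L(u)-h\ell|\le C\big(h^2+h\delta(u)\big).$$

(iii) *For $u\in\mathcal U_h$ with $\delta(u)\le\delta_0$ there is $\hat u\in\mathcal U_h$ with $\Psi_h(\hat u)=0$ and*
$$\|\hat u-u\|_\infty\le C\big(|\Psi_h(u)|+h^2+h\delta(u)\big).$$

*Proof.* See Appendix A. ∎

The possible displacements of the switches of the individual stages, counted in steps, form the shifted lattice
$$\Lambda_N:=\{y\in\mathbb R^{m\times s}:\ y_{jl}+N\tau_j\in\mathbb Z\ \text{ for all }j,l\}.$$
We assign a point of $\Lambda_N$ to every $u\in\mathcal U_h$, without assuming any switching structure.

Fix $\beta_0>0$ smaller than a quarter of every arc length $\tau_{j+1}-\tau_j$ and smaller than half of every jump $|v_j-v_{j-1}|$. Let $W_j$ be the union of the steps that meet $[\tau_j-\beta_0,\tau_j+\beta_0]$, and let $i_j$ be the index of the first of them. On $W_j$ let $\tilde u(t)$ be the nearer of $v_{j-1},v_j$ to $u(t)$, taking $v_j$ in case of a tie. Elsewhere let $\tilde u=u_*$. Then $\tilde u\in\mathcal U_h$, and we define $y(u)\in\Lambda_N$ by
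$$y_{jl}(u):=i_j+\#\{i:\ t_i\in W_j,\ \tilde u_{il}=v_{j-1}\}-N\tau_j .$$
We write $b=(b_1,\dots,b_s)^\top$ and $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^s$.

**Lemma 4.2.** *For $u\in\mathcal U_h$ and $y=y(u)$,*
$$\|u-\tilde u\|_1+|\Psi(u)-hAyb|\le C\rho(u),\qquad \|u-u_*\|_p^p\ge\kappa h\Big(\max_{j,l}|y_{jl}|-1\Big).$$

*Proof.* We first show that
$$|u(t)-\tilde u(t)|+\sum_{j=1}^m|t-\tau_j|\,1_{W_j\cap\{\tilde u\ne u_*\}}(t)\le C\operatorname{dist}((t,u(t)),\Gamma).\tag{3}$$
This is clear if the distance is at least $\beta_0$. Otherwise let $(t',v)$ be a nearest point of $\Gamma$. The choice of $\beta_0$ forces $v=\tilde u(t)$. If moreover $t\in W_j$ and $v\ne u_*(t)$, then $\tau_j$ lies between $t$ and $t'$. This proves (3).

The measure of $W_j\cap\{\tilde u=v_{j-1}\}$ minus that of $W_j\cap\{u_*=v_{j-1}\}$ equals $h(yb)_j$. Hence (1), (3) and $\delta^2\le C\rho$ give
$$\Psi(u)=\sum_{j=1}^m\int_{W_j}\big(g(\tau_j,\tilde u)-g(\tau_j,u_*)\big)\,dt+O(\rho(u))=hAyb+O(\rho(u)).$$

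Finally, counting on both sides of the step that contains $\tau_j$ shows that $\tilde u\ne u_*$ on the whole $l$-th cell of at least $|y_{jl}|-1$ steps in $W_j$. On these cells $|u-u_*|\ge\beta_0$. ∎

The error is governed by the quantity
$$D_N:=\min_{y\in\Lambda_N}\big\{h(1+|y|^2)+|Ayb+e|\big\}.$$
Taking a bounded $y$ shows that $h\le D_N\le C$.

**Theorem 4.3 (Reduction).** *For large $N$, Problem 2 has a solution, and every solution satisfies*
$$\rho(u_h)\le ChD_N,\qquad \|u_h-u_*\|_p^p\le C\sqrt{hD_N},\qquad |Ay(u_h)b+e|\le CD_N .$$

*Proof.* Let $y$ attain $D_N$, so that $|y|\le Ch^{-1/2}$. Let $u\in\mathcal U_h$ be the control whose $l$-th stage runs through the values $v_0,\dots,v_m$ and changes to $v_j$ at the index $i=N\tau_j+y_{jl}$. Then
$$y(u)=y,\qquad \delta(u)\le Ch(1+|y|),\qquad\rho(u)\le Ch^2(1+|y|^2).$$
Lemmas 4.1 (ii) and 4.2 give $|\Psi_h(u)|\le ChD_N$. By Lemma 4.1 (iii) there is a feasible $\hat u$ with $\rho(\hat u)\le ChD_N$. The feasible set is compact, so a solution exists.

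Every feasible $w$ satisfies $\mathcal J_h(w)=\mathcal L_h(w)$, $|\Psi(w)|\le Ch$, and $h\delta(w)\le Ch\sqrt{\rho(w)}$. Lemma 4.1 (i), (ii) and Young's inequality yield
$$\kappa\rho(w)-Ch^2\le\mathcal J_h(w)-\mathcal J(u_*)-h\ell\le C\big(\rho(w)+h^2\big).\tag{4}$$
Comparing $u_h$ with $\hat u$ proves the first assertion. The second follows from $\|u_h-u_*\|_p^p\le C\delta(u_h)\le C\sqrt{\rho(u_h)}$. The third follows from
$$0=\Psi_h(u_h)=h\big(Ay(u_h)b+e\big)+O\big(\rho(u_h)+h^2\big).\qquad∎$$

To estimate $D_N$ we use a classical transference argument, compare [5, Chapter V]. Let $\mathcal A:\mathbb R^n\to\mathbb R^d$ be linear and onto, with $n>d$, and put $\nu:=(n-d)/d$. We say that $\mathcal A$ has *type* $\epsilon\ge0$ if
$$|\mathcal Aq|\ge\kappa|q|^{-\nu-\epsilon}\qquad\text{for all }q\in\mathbb Z^n\setminus\{0\}.$$

**Lemma 4.4.** *Let $\mathcal A$ have type $\epsilon$. For all $Q\ge1$ and all $\theta$ in a bounded subset of $\mathbb R^d$ there is $q\in\mathbb Z^n$ with $|q|\le CQ^{1+d\epsilon}$ and $|\mathcal Aq-\theta|\le CQ^{-\nu+d\epsilon}$.*

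*Proof.* The symmetric convex body $\mathcal K=\{|q|\le Q,\ |\mathcal Aq|\le\frac\kappa2Q^{-\nu-\epsilon}\}$ contains no nonzero integer point, and its volume is at least a constant times $Q^{-d\epsilon}$. By Minkowski's second theorem [6, Chapter VIII], its successive minima satisfy $\lambda_1\cdots\lambda_n\operatorname{vol}\mathcal K\le2^n$. As $\lambda_1\ge1$, we get $\lambda_n\le CQ^{d\epsilon}$.

The set $\lambda_n\mathcal K$ contains $n$ linearly independent integer vectors. Expand a bounded preimage $q_0$ of $\theta$ in these vectors and round the coefficients. The result is an integer vector in $q_0+n\lambda_n\mathcal K$. ∎

The group $G:=\mathbb Zb_1+\dots+\mathbb Zb_s$ is free of rank $r$ and contains $1$. We fix a basis $\omega=(\omega_1,\dots,\omega_r)^\top$ of $G$, and integer matrices $Z,Z'$ with $b=Z\omega$ and $\omega=Z'b$. The subgroup $G\cap\mathbb Q$ is cyclic, so it has only finitely many points in $T$.

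**Theorem 4.5 (Order of convergence).** *Let Assumption 2.1 hold, let the weights be positive and algebraic, and let $1\le p<\infty$ and $\varepsilon>0$.*

(i) *For all large $N$,*
$$\|u_h-u_*\|_p\le Ch^{\frac r{(r+1)p}-\varepsilon}.$$

(ii) *Let $rm>d$, and let $\tau_j\notin G\cap\mathbb Q$ for some $j\in\{1,\dots,m\}$. If $m>d$, let $A$ lie outside a certain Lebesgue null set, which depends only on $m$, $d$ and $b$. Put $\gamma:=rm/(rm+d)$. Then*
$$\kappa h^{\gamma/p+\varepsilon}\le\|u_h-u_*\|_p\le Ch^{\gamma/p-\varepsilon}.$$
*The upper bound holds for all large $N$. For every large integer $M$, the lower bound holds for at least $M/3$ of the integers $N\in[M,2M)$.*

*If the rational span of the weights is a field, then $\varepsilon=0$ is admissible in (i), and in (ii) for $m=d$.*

*Proof.* Put $n=rm$ and $\mathcal Aq:=Aq\omega$ for $q\in\mathbb R^{m\times r}$. This map is onto. In Steps 1–3 we assume $n>d$.

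*Step 1: the type of $\mathcal A$.* Schmidt's theorem [18] states that real algebraic numbers $\omega_1,\dots,\omega_r$, linearly independent over $\mathbb Q$, satisfy for every $\epsilon>0$
$$|k^\top\omega|\ge\kappa_\epsilon|k|^{-(r-1)-\epsilon},\qquad k\in\mathbb Z^r\setminus\{0\}.\tag{5}$$
If they span a field, then (5) holds with $\epsilon=0$. Indeed, the field norm of $k^\top\omega$ is then a nonzero rational number with bounded denominator, and the other $r-1$ conjugates are $O(|k|)$.

If $m=d$, then $A$ is invertible and $\nu=r-1$. Thus $\mathcal A$ has type $\epsilon$ whenever (5) holds.

Let $m>d$. By (5), the points $\xi=q\omega\in\mathbb R^m$ with integer $q$ and $|q|\le Q$ have mutual distances at least $\varsigma:=\kappa Q^{-(r-1)-\epsilon}$. They include $0$ and lie in a ball of radius $CQ$. At most $C(R/\varsigma)^m$ of them satisfy $0<|\xi|\le R$. Summation over dyadic shells gives
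$$\sum_{\xi\ne0}|\xi|^{-d}\le C\varsigma^{-m}Q^{m-d}\le CQ^{n-d+m\epsilon}.$$
Within a bounded set of matrices, those with $|A\xi|\le t$ have measure at most $C(t/|\xi|)^d$. Hence those with $|A\xi|\le Q^{-\nu-2m\epsilon}$ for one of these $\xi\ne0$ have measure at most $CQ^{-m\epsilon}$. We apply the Borel–Cantelli lemma along $Q=2,4,8,\dots$ and let $\epsilon$ run through a sequence tending to zero. It follows that, for almost every $A$, the map $\mathcal A$ has every positive type.

From now on let $\mathcal A$ have a sufficiently small type $\epsilon\ge0$.

*Step 2: the upper bound.* Let $\vartheta\in[0,1)^m$ consist of the fractional parts of the numbers $N\tau_j$. Apply Lemma 4.4 with $\theta=A\vartheta-e$ and $Q=N^{d/(n+d)}$. The matrix $y=qZ'-\vartheta\mathbf 1^\top$ belongs to $\Lambda_N$ and satisfies $Ayb+e=\mathcal Aq-\theta$. Since $hQ^2=Q^{-\nu}$,
$$D_N\le CQ^{-\nu+2d\epsilon}.\tag{6}$$
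As $hQ=h^\gamma$, Theorem 4.3 gives $\|u_h-u_*\|_p^p\le Ch^\gamma Q^{d\epsilon}$.

*Step 3: the lower bound.* Let $\Theta:=(\tau_1,\dots,\tau_m)^\top\mathbf 1^\top Z$. If $\Theta$ were an integer matrix, every $\tau_j$ would be rational, because $\mathbf 1^\top Z\neq0$, and $\tau_j=(\Theta\omega)_j$ would lie in $G$. So $\Theta$ is not an integer matrix. For $y\in\Lambda_N$ we have
$$yZ\in\mathbb Z^{m\times r}-N\Theta,\qquad \mathcal A(yZ)=Ayb.$$

Now put $Q=M^{d/(n+d)}$. By (6) and Theorem 4.3, all solutions with $N\in[M,2M)$ satisfy
$$|Ay(u_h)b+e|\le R:=CQ^{-\nu+2d\epsilon}.$$
Let $K:=\kappa Q^{(\nu-2d\epsilon)/(\nu+\epsilon)}$. For small $\kappa$, the type condition shows that $q=0$ is the only integer matrix with $|q|\le6K$ and $|\mathcal Aq|\le6R$.

Call $N\in[M,2M)$ *good* if $z_N:=y(u_h)Z$ satisfies $|z_N|\le K$ for some solution $u_h$, and *bad* otherwise. Suppose that fewer than $M/3$ values are bad. For $1\le k\le M/3$ the interval $[M,2M)$ contains at least $2M/3$ pairs $(N,N+k)$, and each bad value belongs to at most two of them. So some pair is good. Its difference $w_k:=z_{N+k}-z_N$ satisfies
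$$w_k\in\mathbb Z^{m\times r}-k\Theta,\qquad|w_k|\le2K,\qquad|\mathcal Aw_k|\le2R .$$
The integer matrices $w_{k+1}-w_k-w_1$ therefore vanish, and $w_k=kw_1$. Consequently
$$\lfloor M/3\rfloor\operatorname{dist}(\Theta,\mathbb Z^{m\times r})\le2K\le CM^{1/2},$$
which is false for large $M$.

Thus at least $M/3$ values are bad. For these, every solution has $|y(u_h)|\ge\kappa K$, and Lemma 4.2 gives $\|u_h-u_*\|_p^p\ge\kappa hK$. The exponent of $Q$ in $K$ tends to $1$ as $\epsilon\to0$. This proves (ii).

*Step 4: proof of (i).* If $r=1$, use $D_N\le C$ in Theorem 4.3. If $r\ge2$, choose $d$ independent columns of $A$ and set the rows of $q$ belonging to the other columns to zero. Steps 1 and 2 then apply with $n=rd$ and give the exponent $rd/(rd+d)=r/(r+1)$. ∎

In the case $m=d$ the discrete controls do not even have uniformly bounded variation.

**Corollary 1.** *In Theorem 4.5 (ii) let $m=d$. Then, for every large $M$ and at least $M/3$ of the integers $N\in[M,2M)$,*
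$$\operatorname{Var}_0^1(u_h)\ge\kappa N^{\frac1{r+1}-\varepsilon}.$$

*Proof.* Let $N$ be bad and $y=y(u_h)$. Then $|y|\ge\kappa K$, while $|yb|\le C$ because $A$ is invertible. Each $(yb)_j$ is a convex combination of the entries in row $j$, so two entries of some row $j$ differ by at least $\kappa K$. Hence $\tilde u_h$ takes both values $v_{j-1}$ and $v_j$ in at least $\kappa K$ steps. Moreover $\|u_h-\tilde u_h\|_\infty\le C\rho(u_h)/h\le CD_N\to0$. Thus $\operatorname{Var}_0^1(u_h)\ge\kappa K$. ∎

## 5. An example and the order barrier

The following example resembles the test problem in [9, Section 5], with a concave term and a terminal constraint added.

**Problem 3.** Let $\tau:=1/\sqrt2$ and $a(t):=t-\tau$. Minimize $x_1(1)$ subject to $0\le u\le1$ and
$$\begin{aligned}x_1'&=(a+a^3)u+4u(1-u),& x_1(0)&=0,\\ x_2'&=(1+a)u,& x_2(0)&=0,\qquad x_2(1)=\tau-\tau^2/2 .\end{aligned}$$

The control $u_*=1_{[0,\tau)}$ is feasible. With $\sigma=0$ we find
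$$H(t,v)-H(t,u_*)=|a+a^3|\,|v-u_*|+4v(1-v)\ge\tfrac12\operatorname{dist}((t,v),\Gamma).$$
Indeed, the distance is at most $\min\{v,1-v\}$ if $|v-u_*|<1/2$, and at most $|a|+\min\{v,1-v\}$ in any case. The remainders in (1) vanish, so $\mathcal J(u)-\mathcal J(u_*)\ge\rho(u)/2$ on all of $\mathcal U$. This gives (B1) and (B3), and $u_*$ is the unique global solution. Furthermore $A=1$, and the controls $u\equiv0$ and $u\equiv1$ verify Robinson's condition. Thus Assumption 2.1 holds.

Since $\mathcal J_h=\mathcal J+O(h)$ on $\mathcal U_h$, the constraint $\delta(u)\le\delta_0$ can be omitted from Problem 2 for small $h$ without changing its solutions.

**Theorem 5.1 (Order barrier).** *Apply any Runge–Kutta method with positive real weights to Problem 3, and let $1\le p<\infty$. There are $\kappa>0$ and infinitely many $N$ for which every global discrete minimizer satisfies*
$$\|u_h-u_*\|_p\ge\kappa\,h^{\frac r{(r+1)p}}\ge\kappa\,h^{\frac s{(s+1)p}} .$$

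*Proof.* **Case $r\ge2$.** Bugeaud et al. [4, Theorem 1] show that, for every $\alpha\in\mathbb R^{r-1}$, the numbers $\theta'\in[0,1)$ with
$$\inf_{q\in\mathbb Z^{r-1}\setminus\{0\}}|q|^{r-1}\operatorname{dist}(q^\top\alpha-\theta',\mathbb Z)>0$$
form a set of Hausdorff dimension one. Choose such a $\theta'\ne0$ for $\alpha_i=\omega_i/\omega_r$, and put $\theta:=\omega_r\theta'$. Since $b=Z\omega$,
$$\varphi(K):=\min\{|k^\top b-\theta|:\ k\in\mathbb Z^s,\ |k|\le K\}\ge\kappa K^{-(r-1)},\qquad K\ge1.\tag{7}$$

We use the following elementary fact twice. If $q$ is the denominator of a continued fraction convergent of an irrational number, then any $q$ consecutive multiples of that number come within $2/q$ of every point modulo one.

Some weight $b_l$ is irrational, and $\mathbf 1^\top b=1$. The fact therefore gives $\liminf_{K\to\infty}K\varphi(K)<\infty$. Consequently, for each $L>1$ there are arbitrarily large $K$ with
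$$\varphi(L^2K)\le\varphi(K)/L.\tag{8}$$
Otherwise iteration and monotonicity would give $\varphi(K)\ge\kappa K^{-1/2}$ for all large $K$.

For such a $K$ let $M:=\lceil L^5K^2/\varphi(K)\rceil$. The number $\tau$ has bounded partial quotients, so it has a convergent with denominator in $[\kappa M,M]$. Hence there are integers $N\in[M,2M]$ and $n_0$ with $|N\tau-e-\theta-n_0|\le C/M$. We parametrize $\Lambda_N$ by $y^\top=k+(n_0-N\tau)\mathbf 1$ with $k\in\mathbb Z^s$. Then
$$|y^\top-k|\le C,\qquad Ayb+e=k^\top b-\theta+O(1/M).$$
By (8),
$$D_N\le CL^4K^2/M+\varphi(L^2K)\le C\varphi(K)/L.$$

By Theorem 4.3, the vector $k$ belonging to $y(u_h)$ satisfies $|k^\top b-\theta|\le C_1\varphi(K)/L$, where $C_1$ is independent of $L$ and $K$. Fix $L>C_1$. Then $|k|>K$ by the definition of $\varphi$. Since (7) implies $N\le CK^{r+1}$, Lemma 4.2 gives $\|u_h-u_*\|_p^p\ge\kappa hK\ge\kappa h^{r/(r+1)}$.

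**Case $r=1$.** Now $G=\omega\mathbb Z$ with a rational $\omega>0$, and we work with the discrete problem directly. Let $a_{il}:=a(t_i+c_lh)$. Put $\bar u_{il}:=1$ if $a_{il}<0$, and $\bar u_{il}:=0$ otherwise. For $u\in\mathcal U_h$ define
$$\zeta(u):=\sum_{i,l}b_lu_{il},\qquad P(u):=\sum_{i,l}b_lu_{il}(1-u_{il}),\qquad S_k(u):=h\sum_{i,l}b_l|a_{il}|^k|u_{il}-\bar u_{il}| .$$
For odd $k$ we have $S_k=h\sum b_la_{il}^k(u_{il}-\bar u_{il})$. Summing arithmetic progressions gives
$$h\sum_{i,l}b_la_{il}\bar u_{il}=-\tau^2/2+he_0+O(h^2),\qquad e_0:=\tau\Big(\sum_lb_lc_l-\tfrac12\Big).$$
The terminal constraint therefore reads
$$h\zeta+S_1=h\theta_N,\qquad\theta_N=N\tau-e_0+O(h),\tag{9}$$
where $\theta_N$ does not depend on $u$. As $\tau$ is irrational, there are infinitely many $N$ for which $\theta_N=\zeta_0+\vartheta$ with $\zeta_0\in G$ and $\omega/4\le\vartheta\le\omega/2$. Consider such an $N$ and put $\eta:=\zeta-\zeta_0$.

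Feasible controls satisfy $S_1=h(\vartheta-\eta)$, and hence $\eta\le\omega/2$. Up to an additive constant, their objective value is
$$\mathcal E:=S_3+h(4P-\eta).$$
If $\eta>0$, then $\eta=\operatorname{dist}(\zeta,G)\le\sum b_l\min\{u_{il},1-u_{il}\}\le2P$. Thus all feasible controls satisfy
$$\eta\le2P,\qquad\mathcal E\ge S_3+2hP.\tag{10}$$

We construct a feasible control with $\mathcal E=O(h^2)$ in three steps.

1. The difference $\zeta_0-\zeta(\bar u)$ is a bounded element of $G$, so it equals $k^\top b$ with bounded $k\in\mathbb Z^s$. Move the switch of the $l$-th stage of $\bar u$ by $k_l$ steps. This gives a binary control with $\eta=0$ and $S_1=O(h^2)$.

2. In the first stage, the last $\lceil\sqrt N\rceil$ ones can be moved past the following $\lceil\sqrt N\rceil$ zeros by $\lceil\sqrt N\rceil^2$ transpositions $(1,0)\to(0,1)$ of neighbouring entries. Each transposition preserves $\zeta$ and increases $S_1$ by exactly $b_1h^2$. The total increase is at least $b_1h\ge\omega h$. Stop as soon as $S_1\ge\vartheta h$. The left-hand side of (9) then exceeds the right-hand side by at most $b_1h^2$.

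3. The coefficient of $u_{01}$ in (9) is $hb_1(1+a_{01})\ge\kappa h$. Lowering $u_{01}$ from $1$ by $O(h)$ restores equality.

The resulting control has $P=O(h)$ and $\eta=O(h)$. Apart from $u_{01}$, it differs from $\bar u$ only where $|a_{il}|\le C\sqrt h$. Hence $S_3=O(h^2)$ and $\mathcal E=O(h^2)$.

By (10), every minimizer has $S_3\le Ch^2$, $P\le Ch$ and $\eta\le Ch$. Therefore $S_1\ge\omega h/8$ for large $N$. Hölder's inequality $S_1^3\le S_0^2S_3$ yields $S_0\ge\kappa h^{1/2}$. The entries with $|u_{il}-\bar u_{il}|<1/2$ contribute at most $2hP=O(h^2)$ to $S_0$, and $\bar u=u_*$ outside a set of measure $O(h)$. So $|u_h-u_*|\ge1/2$ on a set of measure at least $\kappa h^{1/2}$. ∎

For positive algebraic weights, Theorems 4.5 (i) and 5.1 determine the worst-case order on the class defined by Assumption 2.1. Table 1 gives examples. In each of them the weights span a field, so there is no loss of $\varepsilon$.

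**Table 1.** Exact worst-case orders under Assumption 2.1.

| Method | Classical order | Span of the weights | Order in $L^p$ |
|---|---|---|---|
| Euler | 1 | $\mathbb Q$ | $1/(2p)$ |
| Classical Runge–Kutta | 4 | $\mathbb Q$ | $1/(2p)$ |
| Gauss, $s=3$ | 6 | $\mathbb Q$ | $1/(2p)$ |
| Radau IIA, $s=3$ | 5 | $\mathbb Q(\sqrt6)$ | $2/(3p)$ |
| Gauss, $s=4$ | 8 | $\mathbb Q(\sqrt{30})$ | $2/(3p)$ |
| $s$ Euler steps with $b_l=(2^{1/s}-1)2^{(l-1)/s}$ | 1 | $\mathbb Q(2^{1/s})$ | $s/((s+1)p)$ |

The last method is Euler's method on a periodic mesh with steps $b_1h,\dots,b_sh$, which is a mesh admitted in [9]. It attains the barrier for $s$ stages.

**Remark 2.** Both additions in Problem 3 are needed. Without the terminal constraint, $\bar u$ is optimal and every minimizer has $S_1=0$. Without the term $4u(1-u)$, the objective is $S_1+S_3$ plus a constant, and $\bar u$ can be made feasible by changing boundedly many entries near $\tau$. Every minimizer then has $S_1=O(h^2)$. Since $S_0\le Ch+S_1/h$, the error is $O(h^{1/p})$ in both cases.

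**Remark 3.** Several stages of a step may share one control variable. The results remain true if $b_l$ denotes the sum of the weights in the $l$-th group, and these sums are positive. Indeed, Lemma 4.1 (ii) uses only the smoothness of the increment function and its value at $h=0$. In the case $r=1$ of Theorem 5.1, replacing the nodes of a group by their weighted mean preserves the constraint and changes the objective by $O(h^2)$, which does not affect the argument. In particular, with one control value per step the worst-case order is $1/(2p)$ for every consistent Runge–Kutta method.

## 6. Conclusion

Bounded variation of the optimal control, a strict minimum principle, controllability and quadratic growth do not imply the order $1/p$ for the discrete minimizers. On uniform grids, an $s$-stage Runge–Kutta method with positive weights cannot guarantee more than $s/((s+1)p)$ under these assumptions. For algebraic weights the guaranteed order is determined by the dimension of their rational span alone.

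Two questions remain open. The orders in the last row of Table 1 tend to $1/p$, but we do not know whether some aperiodic sequence of meshes, chosen independently of the problem, attains $1/p$ under Assumption 2.1. It would also be useful to determine the order when the optimal control has interior arcs that can correct some, but not all, of the terminal constraints.

## Appendix A. Proof of Lemma 4.1

(i) Let $0<\varsigma\le1$. If $t$ has distance at least $\varsigma$ from all switching times, then
$$\operatorname{dist}((t,v),\Gamma)\ge\min\{\varsigma,|v-u_*(t)|\}\ge\kappa\varsigma|v-u_*(t)|.$$
Hence $\delta\le C\varsigma+C\rho/\varsigma$, and optimizing in $\varsigma$ gives $\delta^2\le C\rho$. This part does not use Assumption 2.1.

The function $H(t,v)-H(t,u_*(t))=H(t,v)-\min_UH(t,\cdot)$ is Lipschitz and vanishes on $\Gamma$. Together with (1) and (B1) this shows
$$\beta\rho(u)-C\delta(u)^2\le\mathcal L(u)-\mathcal L(u_*)\le C\rho(u).\tag{11}$$

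To apply (B3) we make $u$ feasible by a change of time. For small $\xi\in\mathbb R^m$ let $\phi_\xi$ be the homeomorphism of $T$ which is affine on every arc and maps $\tau_j$ to $\tau_j+\xi_j$, $j=1,\dots,m$. Put $u^\xi:=u\circ\phi_\xi^{-1}$. The function $z=x^{u^\xi}\circ\phi_\xi$ solves $z'=\phi_\xi'f(\phi_\xi,z,u)$. The right-hand side is smooth in $(z,\xi)$, with derivatives that are Lipschitz in $u$. By Gronwall's inequality, $\partial_\xi z(1)$ is Lipschitz in $(u,\xi)\in L^1\times\mathbb R^m$. Evaluating at $(u_*,0)$ by means of (1), and using $H(\tau_j,v_{j-1})=H(\tau_j,v_j)$, we obtain
$$\partial_\xi\Psi(u^\xi)=A+O(\delta(u)+|\xi|),\qquad\partial_\xi\mathcal L(u^\xi)=O(\delta(u)+|\xi|).$$

Let $A^+$ be a right inverse of $A$. For small $\delta_0$, the map $w\mapsto w-\Psi(u^{A^+w})$ is a contraction of the ball of radius $2|\Psi(u)|$ into itself. So there is $\xi$ with $\Psi(u^\xi)=0$ and $|\xi|\le C|\Psi(u)|$. Moreover
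$$\tfrac12\delta(u)-C|\xi|\le\delta(u^\xi)\le2\delta(u)+C|\xi|.$$
Now (B3) and Young's inequality give
$$\mathcal L(u)-\mathcal L(u_*)\ge\beta\delta(u^\xi)^2-C|\xi|\big(\delta(u)+|\xi|\big)\ge\kappa\delta(u)^2-C|\Psi(u)|^2 .$$
A suitable convex combination of this inequality and the lower bound in (11) eliminates $\delta(u)^2$ and proves (i).

(ii) We adapt the usual expansion of the global error, see [11, Section II.8]. Write $\mathbf u_i=(u_{i1},\dots,u_{is})$. The Runge–Kutta step and the exact flow over the $i$-th step have the forms
$$x\mapsto x+h\Phi(t_i,x,\mathbf u_i,h)\qquad\text{and}\qquad x\mapsto x+h\tilde\Phi(t_i,x,\mathbf u_i,h).$$
Both increment functions are smooth and equal $\sum_lb_lf(t_i,x,u_{il})$ at $h=0$. Thus $\Phi-\tilde\Phi=h\chi(t_i,x,\mathbf u_i)+O(h^2)$ with a smooth $\chi$. By the discrete Gronwall inequality, $E_i:=(x_i-x^u(t_i))/h$ is bounded. Taylor expansion then gives
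$$E_{i+1}=E_i+h\Big(\sum_lb_lf'_x(t_i,x^u(t_i),u_{il})E_i+\chi(t_i,x^u(t_i),\mathbf u_i)\Big)+O(h^2).$$

Let $E'=f'_x(t,x_*,u_*)E+\chi(t,x_*,u_*,\dots,u_*)$ with $E(0)=0$. The values $E(t_i)$ satisfy the same recursion up to a defect. This defect is $O(h)$ in the at most $m$ steps containing a switching time. In all other steps it is
$$O\Big(h^2+h\delta(u)+\int_{t_i}^{t_{i+1}}|u-u_*|\,dt\Big).$$
The defects sum to $O(h+\delta(u))$, and so $x_N=x^u(1)+hE(1)+O(h^2+h\delta(u))$. The assertion follows with $e=\psi'(x_*(1))E(1)$ and $\ell=(J+\sigma^\top\psi)'(x_*(1))E(1)$.

(iii) By (B2) there are $\kappa_0>0$ and $w_k^\pm\in\mathcal U$, $k=1,\dots,d$, such that $\mathcal D(w_k^\pm-u_*)$ is $\pm\kappa_0$ times the $k$-th unit vector. Their cell averages $\bar w_k^\pm$ belong to $\mathcal U_h$ and converge to $w_k^\pm$ in $L^1$. For small $z\in\mathbb R^d$, convexity of $U$ gives
$$u_z:=u+\sum_{k=1}^d|z_k|\big(\bar w_k^{\operatorname{sign}z_k}-u\big)\in\mathcal U_h,\qquad\|u_z-u\|_\infty\le C|z|.$$

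The derivative of $\Psi$ at $v\in\mathcal U$ in a direction $w\in L^\infty$ equals $\mathcal Dw+O(\delta(v)\|w\|_\infty)$. We integrate it along the segment from $u$ to $u_z$ and use (ii). For sufficiently small $\delta_0$, $h$ and $|z|$ this yields
$$|\Psi_h(u_z)-\kappa_0z|\le\tfrac12\kappa_0|z|+C_2R,\qquad R:=|\Psi_h(u)|+h^2+h\delta(u)\le C(h+\delta_0).$$
The continuous map $z\mapsto z-\Psi_h(u_z)/\kappa_0$ therefore sends the ball of radius $2C_2R/\kappa_0$ into itself. By Brouwer's theorem it has a fixed point $z$, and $\hat u:=u_z$ has the required properties. ∎
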